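\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\SV}{\Sigma_v}
\newcommand{\SE}{\Sigma_e}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\Prev}{\mathit{Prev}}
\newcommand{\List}{\mathit{List}}
\newcommand{\Mon}{\mathit{Mon}}
\newcommand{\Insert}{\mathit{Insert}}
\newcommand{\Delete}{\mathit{Delete}}
\newcommand{\pending}{\mathit{pending}}
\newcommand{\Zb}{Z^{\mathrm{b}}_k}
\newcommand{\Zs}{Z^{\mathrm{s}}_k}
\newcommand{\Zc}{Z_\infty}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\SetKwProg{Proc}{procedure}{}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
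\newtheorem{example}[theorem]{Example}

\begin{document}
\sloppy

\title{Computing Crisp Simulations with Counting Thresholds\\ for Fuzzy Graph-Based Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations with counting require different successors of a vertex to be imitated by different successors of the other vertex. Requiring this for up to $k$ successors at a time characterizes existential graded modal formulas with thresholds up to~$k$. Without counting, the largest crisp simulation between two finite fuzzy graphs with $n$ vertices, $m$ nonzero edges and fixed sets of labels can be computed in time $O((m+n)n)$. In this article, we study how much counting is compatible with this bound. For $k\le4$, we achieve it in expectation. For each $k\ge5$, combinatorial algorithms need time $n^{3.5-o(1)}$ under the combinatorial clique conjecture, and the problem is coNP-complete when $k$ is part of the input. Our main result circumvents this hardness. We define a relation, which on a single graph is a pre-order, that preserves all the mentioned formulas and contains both the largest simulation with unrestricted counting and the largest bisimulation with threshold~$k$. We compute it deterministically in time $k(m+n)n^{1+o(1)}$. Under the same conjecture, no combinatorial algorithm computes it polynomially faster in the range $4\le k\le m/n$. The results also hold for directed simulations.
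\end{abstract}

\section{Introduction}
\label{sec:intro}

Simulations compare states of automata and transition systems, or objects of networks, by their behavior. In a finite structure, $x'$ simulates $x$ exactly when it has all existential modal properties of~$x$. Directed simulations~\cite{KR97} play the same role for positive modal properties. For fuzzy structures, the crisp versions of these notions also require that an edge be imitated by an edge whose degree is at least as high.

Many properties of interest involve counting. Graded modal logics~\cite{dR00} and description logics with qualified number restrictions can say that an object has at least $j$ successors of a certain kind. An ordinary simulation does not preserve such properties, since one successor may imitate many. There are two natural remedies. A {\em counting simulation} maps all successors injectively. A {\em $k$-bounded simulation} does so for any $k$ successors at a time, which is what is needed when the properties under consideration use thresholds $j\le k$.

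This article asks whether counting can be supported at about the cost of ordinary simulation. We first discuss the closest earlier works, with $n$ and $m$ standing for the numbers of vertices and nonzero edges.
\begin{itemize}
\item Bloom and Paige~\cite{BP95} and Henzinger {\em et al.}~\cite{HHK95} computed the largest simulation of a crisp structure in time $O((m+n)n)$. Nguyen~\cite{N20} obtained the same bound for crisp simulations and crisp directed simulations between fuzzy graphs, regardless of how many different degrees occur. Cairo and Rizzi~\cite{CR17} related the crisp problem to Boolean matrix multiplication. These works do not involve counting.

\item For crisp graphs in the setting with counting successors, Nguyen~\cite{N18} computed the largest auto-simulation and directed auto-simulation in time $O((m+n)^2n^2)$. Similar matching conditions are used for filtering in subgraph isomorphism search~\cite{S10}. Zhang {\em et al.}~\cite{ZHEJ08} computed the related strong simulation of probabilistic systems in time $O(m^2n)$, by maintaining a flow for each pair of states.

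\item Gaspers {\em et al.}~\cite{GKOSS12} showed that it is W[1]-hard to find a small set violating Hall's condition in a bipartite graph. This is the local problem behind $k$-bounded simulations.
\end{itemize}

It turns out that both remedies are expensive, but that an inexpensive one lies between them. Call a successor of $x$ {\em scarce} if fewer than $k$ successors of $x'$ can imitate it. A {\em $k$-scarce simulation} maps the scarce successors injectively, however many of them there are. Let $\Zc$, $\Zs$ and $\Zb$ be the largest counting, $k$-scarce and $k$-bounded simulations, respectively. Then
\[ \Zc\ \subseteq\ \Zs\ \subseteq\ \Zb. \]
Moreover, $\Zs$ contains the largest $k$-bounded bisimulation and is a pre-order on a single graph. We prove the following results for finite fuzzy graphs over fixed sets of labels. The graphs may contain cycles and any number of different degrees, and each result also holds for directed simulations.
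\begin{enumerate}
\item The relation $\Zs$ can be computed deterministically in time $(m+n)\min\{kn,m+n\}\,n^{o(1)}$ (Theorem~\ref{thm:main}). Thus, for every fixed $k$, all existential properties with thresholds up to $k$ can be preserved at almost the cost of the algorithms of~\cite{N20}, without losing any pair of~$\Zc$. Taking $k=n$ gives $\Zc$ in time $(m+n)^{2+o(1)}$.

\item Under the combinatorial clique conjecture, the exponents in these bounds are optimal for combinatorial algorithms, at every polynomial density and throughout the range $4\le k\le m/n$ (Theorem~\ref{thm:tight}).

\item For $k\le4$, the relation $\Zb$ itself can be computed in expected time $O((m+n)n)$ (Theorem~\ref{thm:four}). Under the same conjecture, no combinatorial algorithm achieves this for any $k\ge5$ (Theorem~\ref{thm:five}). When $k$ is part of the input, membership in $\Zb$ is coNP-complete and coW[1]-hard (Theorem~\ref{thm:conp}).
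\end{enumerate}

Our algorithm uses the sorted lists of~\cite{N20} and the decremental flow algorithm of van den Brand {\em et al.}~\cite{BCKLMPS24}. The case $k=n$ is a direct application of the latter. The obstacle for smaller $k$ is that we do not know in advance which imitators of a successor will be the last ones to survive, whereas a decremental algorithm must be given all its arcs at the start. We overcome it by supplying a sparse switching network~\cite{C53}, in which the needed connections are later made by deleting arcs.

Section~\ref{sec:prel} contains the definitions and their basic properties. Section~\ref{sec:comp} presents the algorithms, and Section~\ref{sec:dir} extends them to directed simulations. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:aut} deals with fuzzy automata, and Section~\ref{sec:conc} gives concluding remarks.

\section{Preliminaries}
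\label{sec:prel}

We follow the notation of~\cite{N20}. Let $\SV$ and $\SE$ be fixed finite sets of vertex labels and edge labels. A {\em fuzzy graph} $G=\tuple{V,E,L}$ consists of a set $V$ and functions $E:V\times\SE\times V\to[0,1]$ and $L:V\to(\SV\to[0,1])$. All graphs in this article are finite. A graph is {\em crisp} if all its degrees are $0$ or~$1$. Labels of vertices are compared pointwise. Let
\[ \Next_r(x)=\{y\mid E(x,r,y)>0\},\qquad \Prev_r(y)=\{x\mid E(x,r,y)>0\}. \]
Primed symbols refer to a second fuzzy graph $G'=\tuple{V',E',L'}$. We put $n=|V|+|V'|$ and let $m$ be the total number of nonzero edges. Comparing two degrees takes constant time.

Consider $Z\subseteq V\times V'$ and a triple $\tuple{r,x,x'}\in\SE\times V\times V'$. The {\em candidates} of $y\in\Next_r(x)$ form the set
\[ C(y)=\{y'\in\Next'_r(x')\mid Z(y,y')\text{ and }E(x,r,y)\le E'(x',r,y')\}. \]
A set $S\subseteq\Next_r(x)$ is {\em matchable} if there is an injection $h$ on $S$ with $h(y)\in C(y)$ for all $y\in S$. It is a {\em violator} if $|\bigcup_{y\in S}C(y)|<|S|$. By Hall's theorem, a set is matchable iff it contains no violator. Given $k\ge1$, we call $y$ {\em scarce} if $|C(y)|<k$. We use two conditions:
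\begin{itemize}
\item[$(\mathrm{B}_k)$] every subset of $\Next_r(x)$ with at most $k$ elements is matchable;
\item[$(\mathrm{S}_k)$] the set of all scarce elements of $\Next_r(x)$ is matchable.
\end{itemize}

The relation $Z$ is a {\em $k$-bounded} (respectively, {\em $k$-scarce}) {\em simulation} between $G$ and $G'$ if, for every $\tuple{x,x'}\in Z$, we have $L(x)\le L'(x')$ and $(\mathrm{B}_k)$ (respectively, $(\mathrm{S}_k)$) holds at $\tuple{r,x,x'}$ for all $r\in\SE$. For $k=1$, both notions are the crisp simulations of~\cite{N20}. For $k=\infty$ they coincide again and are called {\em counting simulations}.

Such a simulation is {\em directed} if the same condition, $(\mathrm{B}_k)$ or $(\mathrm{S}_k)$, also holds at $\tuple{r,x',x}$ for the relation $Z^{-1}$ between $G'$ and~$G$. Here the candidates of $y'\in\Next'_r(x')$ are the vertices $y$ with $Z(y,y')$ and $E'(x',r,y')\le E(x,r,y)$. We call this the {\em backward} condition, and the earlier one the {\em forward} condition. A {\em $k$-bounded bisimulation} is a relation $Z$ such that both $Z$ and $Z^{-1}$ are $k$-bounded simulations.

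\begin{proposition}\label{prop:basic}
The following assertions hold for simulations as well as for directed simulations.
\begin{enumerate}
\item The $k$-scarce ones include the identity relations and are closed under union and composition. The same is true of the $k$-bounded ones.
\item Every counting one is $k$-scarce, and every $k$-scarce one is $k$-bounded.
\item The largest $k$-bounded bisimulation is a $k$-scarce one.
\end{enumerate}
\end{proposition}

\begin{proof}
We check the forward conditions. The backward ones are symmetric, and the condition on labels is immediate.

(1) The claim about identities is clear. Enlarging $Z$ enlarges the candidate sets and shrinks the set of scarce successors. It thus preserves both conditions at a given triple, which gives closure under union. For the composition of $k$-bounded simulations, compose the injections.

Now let $Z_1$ and $Z_2$ be $k$-scarce, with $Z_1(x,x')$ and $Z_2(x',x'')$, and fix $r$. Let $C_1$, $C_2$ and $C$ be the candidate sets for $Z_1$, $Z_2$ and $Z_1\circ Z_2$, and let $h_1$ and $h_2$ be the injections given by $(\mathrm{S}_k)$. Suppose $|C(y)|<k$. Each $y'\in C_1(y)$ has $C_2(y')\subseteq C(y)$ and is therefore scarce. Hence $h_2$ maps $C_1(y)$ injectively into $C(y)$, so $|C_1(y)|<k$. It follows that $h_2(h_1(y))$ is defined and belongs to $C(y)$. This is the required injection.

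(2) The first part is trivial. For the second, all members of a violator of size at most $k$ are scarce.

(3) The $k$-bounded bisimulations are closed under union, composition and inverse. So the largest one, $B$, exists and satisfies $B\circ B^{-1}\circ B\subseteq B$. Hence any two sets of the form $\{y'\mid B(y,y')\}$ are equal or disjoint, and any two candidate sets at $\tuple{r,x,x'}$ are nested or disjoint. Suppose some violator consists of scarce successors. The maximal ones among its candidate sets are pairwise disjoint, so one of them, say $T$, contains the candidate sets of more than $|T|$ successors. As $|T|+1\le k$, this contradicts $(\mathrm{B}_k)$.
\end{proof}

\begin{corollary}\label{cor:chain}
The largest counting, $k$-scarce and $k$-bounded simulations between $G$ and $G'$ exist and satisfy $\Zc\subseteq\Zs\subseteq\Zb$. They are pre-orders if $G=G'$. The same holds for their directed versions.
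\end{corollary}

\begin{example}
Let $\SV=\{p\}$, $\SE=\{r\}$ and $k=3$. Let $x_1$, $x_2$ and $x'$ have $p$ to the degree~$0$, and let their successors have no outgoing edges. We describe a successor by the degree of the edge leading to it and its degree of~$p$.
\begin{itemize}
\item The vertex $x'$ has three successors: $u=(0.9,0.3)$, $v=(0.6,0.6)$ and $w=(0.3,0.9)$.
\item The vertex $x_1$ has two successors $(0.6,0.3)$, with candidates $\{u,v\}$, and two successors $(0.3,0.6)$, with candidates $\{v,w\}$. Any three of them are matchable, but all four are scarce. Thus $\tuple{x_1,x'}\in\Zb\setminus\Zs$.
\item The vertex $x_2$ has four successors $(0.3,0.3)$, none of which is scarce. Thus $\tuple{x_2,x'}\in\Zs\setminus\Zc$.
\end{itemize}
\end{example}

To specify which properties are preserved, we use the formulas
\[ \varphi::=(p\ge a)\ \mid\ \textstyle\bigwedge\Phi\ \mid\ \bigvee\Phi\ \mid\ \Diamond_r^j\,\Gamma\ \mid\ \Box_r^j\,\Gamma, \]
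where $p\in\SV$, $a\in[0,1]$, $r\in\SE$, $j\ge1$, $\Phi$ is a finite set of formulas, and $\Gamma$ is a finite set of pairs $\tuple{a,\psi}$ consisting of a degree and a formula. The formula $p\ge a$ holds at $x$ if $L(x)(p)\ge a$. The modalities have the following meaning.
\begin{itemize}
\item $\Diamond_r^j\Gamma$ holds at $x$ if there are at least $j$ vertices $y\in\Next_r(x)$ such that, for some $\tuple{a,\psi}\in\Gamma$, $E(x,r,y)\ge a$ and $\psi$ holds at~$y$.
\item $\Box_r^j\Gamma$ holds at $x$ if there are fewer than $j$ vertices $y\in\Next_r(x)$ such that, for some $\tuple{a,\psi}\in\Gamma$, $E(x,r,y)\ge a$ and $\psi$ fails at~$y$.
\end{itemize}
The numbers $j$ are the {\em thresholds}. All these formulas are called {\em positive}, and those without $\Box$ are {\em existential}. On crisp graphs, $\Diamond$ and $\Box$ amount to the usual graded modalities. The proof below is the standard Hennessy-Milner argument.

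\begin{proposition}\label{prop:logic}
Let $1\le k\le\infty$. A pair $\tuple{x,x'}$ belongs to the largest $k$-bounded simulation (respectively, directed simulation) iff every existential (respectively, positive) formula with thresholds at most $k$ that holds at $x$ also holds at~$x'$.
\end{proposition}

\begin{proof}
Preservation follows by induction on formulas. The forward condition maps $j$ witnesses of $\Diamond_r^j\Gamma$ at $x$ to $j$ witnesses at~$x'$. The backward condition maps $j$ counterexamples to $\Box_r^j\Gamma$ at $x'$ to $j$ counterexamples at~$x$.

Conversely, let $Z$ consist of the pairs that preserve all the formulas in question. For $\tuple{y,y'}\notin Z$, choose such a formula $\varphi_{y,y'}$ that holds at $y$ and fails at~$y'$. The formula $\chi_y=\bigwedge\{\varphi_{y,y'}\mid\tuple{y,y'}\notin Z\}$ holds at $y$, and it holds at $y'\in V'$ iff $Z(y,y')$. Let $Z(x,x')$ hold. The atomic formulas give $L(x)\le L'(x')$. For $S\subseteq\Next_r(x)$ with $1\le|S|\le k$, the formula $\Diamond_r^{|S|}\{\tuple{E(x,r,y),\chi_y}\mid y\in S\}$ holds at $x$, hence at~$x'$. This says that $S$ is not a violator.

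In the directed case, $\psi_{y'}=\bigvee\{\varphi_{y,y'}\mid\tuple{y,y'}\notin Z\}$ fails at $y'$, and it fails at $y\in V$ iff $Z(y,y')$. For $S\subseteq\Next'_r(x')$ with $1\le|S|\le k$, the formula $\Box_r^{|S|}\{\tuple{E'(x',r,y'),\psi_{y'}}\mid y'\in S\}$ fails at $x'$, hence at~$x$. This gives the backward condition.
\end{proof}

So $\Zs$ gives a guarantee for every pair. If $\tuple{x,x'}\in\Zs$, then $x'$ has all existential properties of $x$ with thresholds up to~$k$. Otherwise $x'$ lacks some existential property of $x$, possibly one with larger thresholds.

\section{Computing Simulations}
\label{sec:comp}

\subsection{The Skeleton of the Algorithm}

Fix a finite $k$ and one of the conditions $(\mathrm{B}_k)$ and $(\mathrm{S}_k)$. Both depend only on the scarce successors and their candidates. For each triple $\tuple{r,x,x'}$, we keep these data in a structure $\Mon[r,x,x']$ called a {\em monitor}. It is initially empty and supports two operations:
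\begin{itemize}
\item $\Insert(y,C)$ stores a new {\em item} $y\in\Next_r(x)$ with a set $C\subseteq\Next'_r(x')$, where $|C|<k$;
\item $\Delete(y,y')$ removes $y'$ from the set of the item~$y$.
\end{itemize}
The monitor raises an {\em alarm} as soon as its items, with their stored sets as candidates, contain a violator. In the case of $(\mathrm{B}_k)$, only violators of size at most $k$ count.

Algorithm~\ref{alg:main} maintains a shrinking relation $Z$ and a queue $\pending$ of removed pairs that have not been processed yet. As in~\cite{N20}, it keeps for each $\tuple{r,y,x'}$ a sorted list of the vertices $y'\in\Next'_r(x')$ with $\tuple{y,y'}\in Z\cup\pending$. We call it $\List[r,y,x']$ and sort it by decreasing $E'(x',r,y')$. The $k$-th element of this one list determines all $x\in\Prev_r(y)$ for which $y$ is scarce.

We adopt the following convention. An operation on $\Mon[r,x,x']$ is skipped if $\tuple{x,x'}\notin Z$. If it raises an alarm, then $\tuple{x,x'}$ is moved from $Z$ to $\pending$.

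\begin{algorithm}[ht]
\caption{ComputeSimulationWithCounting\label{alg:main}}
\Input{fuzzy graphs $G$ and $G'$ and an integer $k\ge1$.}
\Output{$\Zb$ or $\Zs$, according to the kind of monitors used.}
\BlankLine
$Z:=\{\tuple{x,x'}\mid L(x)\le L'(x')\}$ and $\pending:=\emptyset$\;
construct the lists and the empty monitors\;
\lForEach{$\tuple{r,y,x'}\in\SE\times V\times V'$}{$\mathit{Announce}(r,y,x')$}
\While{$\pending\ne\emptyset$}{
  extract $\tuple{y,y'}$ from $\pending$\;
  \ForEach{$r\in\SE$ and $x'\in\Prev'_r(y')$\label{st:outer}}{
    \ForEach{$x$ announced for $\tuple{r,y,x'}$ with $E(x,r,y)\le E'(x',r,y')$\label{st:del}}{
      apply $\Delete(y,y')$ to $\Mon[r,x,x']$\;
    }
    remove $y'$ from $\List[r,y,x']$\;
    $\mathit{Announce}(r,y,x')$\;
  }
}
\Return $Z$\;
\BlankLine
\Proc{$\mathit{Announce}(r,y,x')$}{
  $\theta:=E'(x',r,z')$ for the $k$-th element $z'$ of $\List[r,y,x']$, or $\theta:=0$ if there is none\;
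  \ForEach{$x\in\Prev_r(y)$ not yet announced for $\tuple{r,y,x'}$ with $E(x,r,y)>\theta$\label{st:ann}}{
    mark $x$ as announced for $\tuple{r,y,x'}$\;
    $C:=\{y'\in\List[r,y,x']\mid E(x,r,y)\le E'(x',r,y')\}$\;
    apply $\Insert(y,C)$ to $\Mon[r,x,x']$\;
  }
}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:main} terminates. It returns $\Zb$ if it uses monitors for $(\mathrm{B}_k)$, and $\Zs$ if it uses monitors for $(\mathrm{S}_k)$.
\end{lemma}

\begin{proof}
Each pair enters $\pending$ at most once, so the algorithm terminates. Let $Z^*$ be the relation to be computed. We claim that the following are invariants of the ``while'' loop:
\begin{enumerate}
\item for $\tuple{x,x'}\in Z$ and $r\in\SE$, the monitor $\Mon[r,x,x']$ stores exactly the scarce successors and their candidate sets with respect to $Z\cup\pending$, and it has raised no alarm;
\item $Z^*\subseteq Z$.
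\end{enumerate}
The candidates of $y$ at $\tuple{r,x,x'}$ form a prefix of $\List[r,y,x']$. This prefix has fewer than $k$ elements iff $E(x,r,y)>\theta$. Hence $\mathit{Announce}$ inserts exactly the newly scarce successors, with the right sets. The loop at the statement~\ref{st:del} updates exactly the stored sets that lose a candidate. This proves the first invariant.

The inclusion $Z^*\subseteq Z$ holds initially. As long as it holds, every stored set has fewer than $k$ elements and contains the candidates of its item with respect to~$Z^*$. A violator found by a monitor is thus also a violator, consisting of scarce successors, with respect to~$Z^*$. So no pair of $Z^*$ is ever removed.

At the end $\pending$ is empty, and the first invariant shows that $Z$ is a simulation of the required kind. By the second, $Z=Z^*$.
\end{proof}

\subsection{Implementation Details and Complexity Analysis}

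For a triple $\tuple{r,x,x'}$, write $d=|\Next_r(x)|$, $d'=|\Next'_r(x')|$ and
\[ s(r,x,x')=2+d+d'+d\min\{k,d'\}. \]
Summing over all triples gives
\begin{equation}\label{eq:sum}
\sum_{r,x,x'}s(r,x,x')=O\bigl(n^2+mn+\min\{kmn,m^2\}\bigr)=O\bigl((m+n)\min\{kn,m+n\}\bigr).
\end{equation}

\begin{lemma}\label{lem:skeleton}
Apart from the work done inside the monitors, Algorithm~\ref{alg:main} can be implemented to run in time $O((m+n)\min\{kn,m+n\})$.
\end{lemma}

\begin{proof}
Sort each $\Next'_r(x')$ and each $\Prev_r(y)$ once, by decreasing degree. Make the lists doubly linked, with a reference to each element indexed by $y$ and the corresponding edge of~$G'$. This takes time $O((m+n)n)$. Each list has a pointer to its $k$-th element. When an element at or before the pointer is removed, which we detect by comparing positions in the sorted $\Next'_r(x')$, the pointer advances by one. So removing an element and finding $\theta$ take constant time. The loop at the statement~\ref{st:outer} has $O(mn)$ iterations in total.

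The vertices announced for $\tuple{r,y,x'}$ form a prefix of the sorted $\Prev_r(y)$, whose length we store. The statement~\ref{st:ann} scans forward from the end of this prefix, and the statement~\ref{st:del} scans backward. Each takes constant time plus constant time per vertex found. For each edge $\tuple{x,r,y}$ and each $x'$ there is at most one announcement. It costs $O(1+|C|)$ and is followed by at most $|C|$ deletions, where $|C|\le\min\{k,d'\}$. The bound follows from~\eqref{eq:sum}.
\end{proof}

The monitor for $(\mathrm{S}_k)$ relies on two known results. The first is the case of zero costs in~\cite[Theorem~1.6]{BCKLMPS24}.

\begin{theorem}[van den Brand {\em et al.}]\label{thm:flow}
Consider a directed graph with $M$ arcs, positive integer capacities and integer vertex demands, all polynomially bounded in~$M$. There is a deterministic algorithm that processes an online sequence of arc deletions in total time $M^{1+o(1)}$ and reports after each deletion whether a feasible flow meeting the demands exists.
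\end{theorem}

The second is the nonblocking network of Clos~\cite{C53}. We include a proof of the form that we need.

\begin{lemma}\label{lem:clos}
For $s\ge2$, one can construct in time $s\,2^{O(\sqrt{\log s})}$ an acyclic directed graph with at least $s$ sources (inputs) and at least $s$ sinks (outputs) that has the following property. Requests arrive online, each naming an input and an output not named before. Each request can be served in time $2^{O(\sqrt{\log s})}$ by a path from its input to its output that is vertex-disjoint from all earlier paths.
\end{lemma}

\begin{proof}
Let $h=\lceil\sqrt{\log_2s}\,\rceil$ and $D=2^h$, so that $s\le D^h\le s\,2^{O(h)}$. We define graphs $K_0,\dots,K_h$, where $K_i$ has $D^i$ inputs and $D^i$ outputs. The graph $K_0$ is a single arc. To obtain $K_i$, take $2D$ disjoint copies of $K_{i-1}$, together with $D^{i-1}$ groups of $D$ new inputs and $D^{i-1}$ groups of $D$ new outputs. Add an arc from each input of the $g$-th group to the $g$-th input of every copy. Add an arc from the $g$-th output of every copy to each output of the $g$-th group. The numbers of arcs satisfy $a_i=4D^{i+1}+2Da_{i-1}$, so $a_h\le2^h(4D+1)D^h$.

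A request shares its input group or its output group with at most $2D-2$ earlier requests. Hence some copy of $K_{i-1}$ has both the corresponding input and the corresponding output unused. We find it in time $O(D)$ and continue recursively inside it.
\end{proof}

\begin{lemma}\label{lem:monitor}
A monitor for $(\mathrm{S}_k)$ can be implemented deterministically in total time $s^{1+o(1)}$, where $s=s(r,x,x')$.
\end{lemma}

\begin{proof}
We may assume $d\ge1$. Give each $y\in\Next_r(x)$ its own $\min\{k,d'\}$ {\em slots}. In the graph of Lemma~\ref{lem:clos}, reserve an input $a_e$ and an output $b_e$ for each slot $e$, and an output $b_{y'}$ for each $y'\in\Next'_r(x')$, all distinct. Add a vertex $\ell_y$ with supply $1$ for each $y\in\Next_r(x)$, a vertex $t$ with demand $d$, and the following arcs:
\begin{itemize}
\item $\ell_y\to t$, for each $y$;
\item $\ell_y\to a_e$ and $b_e\to a_e$, for each $y$ and each slot $e$ of~$y$;
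\item $b_{y'}\to t$, for each $y'$.
\end{itemize}
The arcs $b_{y'}\to t$ have capacity $1$, and all other arcs have capacity~$d$. We run the algorithm of Theorem~\ref{thm:flow} on this network and raise an alarm when no feasible flow remains. For each $y'$ we also keep an output $\mathit{last}(y')$, initially $b_{y'}$.

To perform $\Insert(y,C)$, assign a different slot $e$ of $y$ to each $y'\in C$, and for each of them do the following:
\begin{enumerate}
\item request a path from $a_e$ to $\mathit{last}(y')$;
\item at every vertex of this path except the last, delete all outgoing arcs that are not on the path;
\item set $\mathit{last}(y'):=b_e$.
\end{enumerate}
Then delete $\ell_y\to t$ and the arcs from $\ell_y$ to its unassigned slots. To perform $\Delete(y,y')$, delete the arc $\ell_y\to a_e$, where $e$ is the slot of $y$ assigned to~$y'$.

No input or output is requested twice, so the paths exist and are vertex-disjoint. In particular, their arcs are never deleted. We claim that, if $e$ is assigned to $y'$, then there is a unique walk from $a_e$ to $t$, and it ends with the arc $b_{y'}\to t$. Indeed, the walk must follow the path requested for~$e$. This path ends either at $b_{y'}$, whose only outgoing arc leads to $t$, or at $b_f$ for an earlier slot $f$ assigned to~$y'$. The only outgoing arc of $b_f$ leads to $a_f$, and the claim follows by induction.

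If the stored items are matchable, route the unit of each item through the slot assigned to its image, and route all other units along the arcs $\ell_y\to t$. This flow is feasible. Conversely, if a feasible flow exists, take an integral one and decompose it into paths and cycles. By the claim, the path starting at $\ell_y$ for a stored item $y$ ends with an arc $b_{y'}\to t$, where $y'$ is in the current set of~$y$. These arcs have capacity $1$, so we obtain an injection. Hence the alarm is correct after each operation. Since feasibility can only be lost, intermediate deletions cause no false alarm.

The network has $s^{1+o(1)}$ arcs, each deleted at most once, and there are at most $s$ requests. The time bound follows.
\end{proof}

As $s(r,x,x')=O(n^2)$, Lemmas~\ref{lem:correct}, \ref{lem:skeleton} and~\ref{lem:monitor} together with~\eqref{eq:sum} give our main theorem.

\begin{theorem}\label{thm:main}
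Given finite fuzzy graphs $G$ and $G'$ over fixed sets of labels and an integer $k\ge1$, the largest $k$-scarce simulation between $G$ and $G'$ can be computed deterministically in time
\[ (m+n)\min\{kn,\,m+n\}\,n^{o(1)}, \]
where the factor $n^{o(1)}$ does not depend on~$k$.
\end{theorem}

\begin{corollary}\label{cor:counting}
The largest counting simulation between $G$ and $G'$ can be computed deterministically in time $(m+n)^{2+o(1)}$. If all sets $\Next_r(x)$ of $G$ have at most $\Delta\ge1$ elements, then time $\Delta(m+n)n^{1+o(1)}$ suffices, with no restriction on~$G'$.
\end{corollary}

\begin{proof}
For $k=\Delta$ we have $\Zb=\Zc$, and hence $\Zs=\Zc$. We may always take $\Delta=n$.
\end{proof}

\subsection{Bounded Simulations with Thresholds up to Four}

For small $k$, Condition~$(\mathrm{B}_k)$ can be monitored exactly and without flows.

\begin{lemma}\label{lem:four}
For $k\le4$, a monitor for $(\mathrm{B}_k)$ can be implemented using $O(1+d)$ dictionary operations and other steps in total.
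\end{lemma}

\begin{proof}
Let the {\em load} $\lambda(T)$ be the number of items whose sets are contained in~$T$. Loads never decrease. Call $T$ {\em overfull} if $\lambda(T)>|T|$. An alarm is due iff some $T$ with $|T|<k$ is overfull. A dictionary records how many items currently have each set. Since $|T|\le3$, eight lookups suffice to {\em test} $T$, that is, to compute $\lambda(T)$ and raise an alarm if $T$ is overfull.

Say that a set is {\em created} whenever an operation makes it the set of an item. Only the creation of a subset of $T$ can increase $\lambda(T)$. We maintain a growing family of {\em watched} sets, each registered in the dictionary under all its subsets. A watched set is tested when it becomes watched and whenever one of its subsets is created. So an overfull watched set is noticed at once. The family is defined by two rules.
\begin{enumerate}
\item Every created set is watched.
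\item Suppose $k=4$. The first time a tested pair $\{u,w\}$ has $\lambda(\{u,w\})\ge2$ while $\lambda(\{u\})=0$, we set $\pi(u):=w$. This value is never changed. From then on, $\{u,v,\pi(u)\}$ is watched for every pair $\{u,v\}$ created earlier or later.
\end{enumerate}
To apply the second rule, we keep for each $u$ a list of the created pairs containing it. There are at most $4d$ creations, and each created pair gives rise to at most two watched triples. Hence $O(d)$ sets are watched. A set $C$ that is created $|C|+1$ times is overfull, because the creations concern different items, whose sets stay inside~$C$. So each watched set is tested $O(1)$ times up to the alarm. This proves the bound on the cost.

It remains to show that, if some set of size less than $k$ is overfull, then so is a watched set. Let $T$ be an inclusion-minimal overfull set with $|T|<k$. If $T$ is the set of an item, it is watched. Otherwise, minimality forces $|T|=3$ and $k=4$, and the items inside $T$ have singletons or pairs as their sets. Each singleton in $T$ has load at most $1$, and each pair has load at most~$2$. We claim that we can write $T=\{u,v,w\}$ so that
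\begin{equation}\label{eq:triple}
\lambda(\{u\})=0,\quad\lambda(\{u,w\})=2,\quad\text{and both $\{u,v\}$ and $\{u,w\}$ are sets of items.}
\end{equation}
Consider how many singletons of $T$ occur as sets of items.
\begin{itemize}
\item If none occurs, then some pair occurs twice and some other pair occurs too. Let $u$ be their common element.
\item If only $\{w\}$ occurs, then each pair containing $w$ occurs at most once and the third pair at most twice. At least three items have pairs, so the third pair and some pair $\{u,w\}$ both occur.
\item If exactly $\{v\}$ and $\{w\}$ occur, then $\{v,w\}$ does not occur and each of the other pairs occurs at most once. Hence both of them occur.
\item If all three occur, then no pair occurs, and $T$ is not overfull.
\end{itemize}
This proves~\eqref{eq:triple}. The pair $\{u,w\}$ is watched and has been tested with load $2$, so $\pi(u)$ is defined. If $\pi(u)=w$, then $T$ is watched. Otherwise $\{u,w,\pi(u)\}$ is a watched triple, and its load is at least $\lambda(\{u,w\})+\lambda(\{u,\pi(u)\})-\lambda(\{u\})\ge4$.
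\end{proof}

We can implement the dictionaries by hashing or by balanced search trees. Lemmas~\ref{lem:correct}, \ref{lem:skeleton} and~\ref{lem:four} then yield the following.

\begin{theorem}\label{thm:four}
For $k\le4$, the largest $k$-bounded simulation between two finite fuzzy graphs over fixed sets of labels can be computed in expected time $O((m+n)n)$, and deterministically in time $O((m+n)n\log n)$.
\end{theorem}

\section{Computing Directed Simulations}
\label{sec:dir}

The backward condition for $Z$ is the forward condition for $Z^{-1}$ with the graphs exchanged. We therefore add to Algorithm~\ref{alg:main} a second family of lists and monitors, in which $G$ and $G'$ swap roles. Both families are constructed from the initial relation $Z$ before any announcement is made, and they share $Z$ and $\pending$. Each extracted pair is processed by both families, and an alarm in either family moves the corresponding pair from $Z$ to $\pending$.

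\begin{theorem}\label{thm:dir}
Theorems~\ref{thm:main} and~\ref{thm:four}, and the bound $(m+n)^{2+o(1)}$ of Corollary~\ref{cor:counting}, also hold for the corresponding directed simulations.
\end{theorem}

\begin{proof}
The first invariant in the proof of Lemma~\ref{lem:correct} holds for each family. The second holds with $Z^*$ being the largest directed simulation of the required kind, because $Z^*$ satisfies both the forward and the backward condition. Hence the result is~$Z^*$. The bound~\eqref{eq:sum} is symmetric in the two graphs, so it covers both families. For counting directed simulations, take $k=n$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

The {\em combinatorial clique conjecture} states that, for every $c\ge3$ and $\varepsilon>0$, no combinatorial algorithm, even a randomized one, detects a $c$-clique in a graph with $N$ vertices in time $O(N^{c-\varepsilon})$ (see, e.g.,~\cite{HLSW23}). As usual, ``combinatorial'' is an informal term for algorithms that do not use fast matrix multiplication. Our algorithms are of this kind. We need the conjecture only for $c=4$ and $c=5$.

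A {\em matching system} consists of a relation $R\subseteq I\times J$ and families of sets $A_x\subseteq I$ ($x\in X$) and $B_{x'}\subseteq J$ ($x'\in X'$). Its {\em instance} for $\tuple{x,x'}$ is the bipartite graph $R\cap(A_x\times B_{x'})$, in which the candidates of a vertex are its neighbors. The next lemma turns a matching system into a simulation problem.

\begin{lemma}\label{lem:encode}
From a matching system one can construct acyclic crisp graphs $G$ and $G'$, with one edge label and two vertex labels, such that $X\subseteq V$, $X'\subseteq V'$,
\[ n=O(|I|+|J|+|X|+|X'|),\qquad m=O\Bigl(|I|(|I|+|J|)+\sum_x|A_x|+\sum_{x'}|B_{x'}|\Bigr), \]
and the following holds for every $k$. A pair $\tuple{x,x'}\in X\times X'$ is in the largest $k$-bounded (respectively, $k$-scarce) simulation iff its instance satisfies $(\mathrm{B}_k)$ (respectively, $(\mathrm{S}_k)$). It is in the largest directed one iff the instance also satisfies the backward condition. The construction takes time $O(m+n)$.
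\end{lemma}

\begin{proof}
Let $I=\{1,\dots,|I|\}$ and $\SV=\{p,q\}$. Both graphs contain a path $c_{|I|}\to\dots\to c_1\to c_0$ and, for $h\in I$, two vertices $t_{h,0}$ and $t_{h,1}$ whose only successor is~$c_h$. The vertex $c_0$ has the label $q$, the vertices $t_{h,1}$ have the label $p$, and there are no other labels. In $G$, each $i\in I$ is a vertex whose successors are $t_{i,1}$ and all $t_{h,0}$ with $h\ne i$. In $G'$, each $j\in J$ is a vertex that has, for every $h\in I$, the successor $t_{h,1}$ if $R(h,j)$ holds, and $t_{h,0}$ otherwise. The successors of $x$ and $x'$ are $A_x$ and $B_{x'}$, respectively.

The pairs $\tuple{c_h,c_h}$, the pairs $\tuple{t_{h,a},t_{h,b}}$ with $a\le b$, and the pairs of $R$ together form a counting directed simulation. Conversely, suppose an ordinary simulation contains $\tuple{i,j}$. Then $t_{i,1}$ is simulated by a successor $t_{h,b}$ of~$j$. The label $p$ forces $b=1$, and the distance to the label $q$ forces $h=i$. Hence $R(i,j)$ holds.

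Each of the largest relations in the statement contains all counting directed simulations and is an ordinary simulation. It therefore agrees with $R$ on $I\times J$. The claim follows, since $x$ and $x'$ have no labels.
\end{proof}

We first show that Theorem~\ref{thm:main} is tight. The idea of letting each pair of vertices select its common neighborhood in a $4$-clique instance was used earlier for all-pairs vertex connectivity (see~\cite{HLSW23} and the references there).

\begin{theorem}\label{thm:tight}
Assume the combinatorial clique conjecture. Let $0\le\beta\le\alpha\le1$ and $\varepsilon>0$, and let $k=k(n)\ge4$ satisfy $k=\Theta(n^\beta)$. On acyclic crisp graphs with $m=O(n^{1+\alpha})$, no combinatorial algorithm computes $\Zs$ in time $O(n^{2+\alpha+\beta-\varepsilon})$, and none computes $\Zc$ in time $O(n^{2+2\alpha-\varepsilon})$. The same holds for the directed versions.
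\end{theorem}

\begin{proof}
For $\alpha=0$, it suffices to note that the output may have $\Omega(n^2)$ pairs. So let $\alpha>0$, and let $H$ be a simple graph with $N$ vertices. We construct several inputs, each padded with isolated vertices to the same size $n=\Theta(N)$.

Put $b=\min\{k-2,\lceil N^\beta\rceil\}=\Theta(N^\beta)$. Partition $V(H)$ into $O(N/b)$ blocks of size at most~$b$. Partition the ordered pairs of blocks into $O(N^{2-\alpha-\beta})$ batches of at most $\lceil N^{\alpha-\beta}\rceil$ pairs.

For a batch of pairs $\tuple{Y_i,Y'_i}$, take disjoint copies of all its blocks and form an acyclic directed graph $D$ as follows. Add an arc from $y\in Y_i$ to $y'\in Y'_i$ whenever they are adjacent in~$H$. Add a binary tree, directed away from a new root $\rho$, whose leaves are the vertices of all the sets~$Y_i$. Add a vertex $z$ with an arc from every vertex of every~$Y'_i$. The graph $D$ has $O(N^\alpha)$ vertices and out-degrees at most $k-2$.

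Let $X$ and $X'$ be copies of $V(H)$. A vertex of $D$ is {\em open} for $x$ if it is a copy of a neighbor of $x$ in $H$ or is not a copy of a vertex of $H$ at all. The set $I$ contains two elements $w^0,w^1$ for each vertex $w\ne z$ of~$D$. The set $J$ contains two elements $w_0,w_1$ for each $w\ne\rho$. The relation $R$ consists of
\begin{itemize}
\item the four {\em diagonal} pairs $\tuple{w^a,w_{a'}}$, for each $w\notin\{\rho,z\}$;
\item the pair $\tuple{u^1,w_1}$, for each arc $u\to w$ of~$D$.
\end{itemize}
For each $w\ne z$, the set $A_x$ contains $w^1$ if $w$ is open for $x$, and $w^0$ otherwise. For each $w\ne\rho$, the set $B_{x'}$ contains $w_1$ if $w$ is open for $x'$, and $w_0$ otherwise.

The instance for $\tuple{x,x'}$ has a perfect matching iff $D$ has a path from $\rho$ to $z$ whose vertices are open for both $x$ and~$x'$. Given such a path, match along its arcs and use diagonal pairs elsewhere. Conversely, in a perfect matching $\rho^1$ is matched to some $w_1$ along an arc. If $w\ne z$, the element of $A_x$ representing $w$ cannot use its diagonal pair. So it is $w^1$ and is again matched along an arc. As $D$ is acyclic, continuing in this way leads to~$z$.

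The two sides of the instance have the same size, and every element of $A_x$ has at most $k-1$ candidates. By Lemma~\ref{lem:encode}, each relation in the theorem thus contains $\tuple{x,x'}$ iff the instance has a perfect matching. Hence $H$ has a $4$-clique iff, for some batch, the relation contains a pair $\tuple{x,x'}$ that is an edge of~$H$.

Each input has $m=O(N^{1+\alpha})$. It is constructed, and its answer is inspected, in time $O(N^2)$. An algorithm with the first running time would therefore detect $4$-cliques in time $O(N^{4-\varepsilon}+N^{4-\alpha-\beta})$. For $\Zc$, use the construction with $\beta=\alpha$.
\end{proof}

Next we show that Theorem~\ref{thm:four} stops at the right value of~$k$. Note that $(m+n)n=O(n^3)$.

\begin{theorem}\label{thm:five}
Assume the combinatorial clique conjecture, and fix $k\ge5$ and $\varepsilon>0$. No combinatorial algorithm computes the largest $k$-bounded simulation, or the largest $k$-bounded directed simulation, in time $O(n^{3.5-\varepsilon})$, even for acyclic crisp graphs.
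\end{theorem}

\begin{proof}
First let $k=5$. Given a simple graph $H$ with $N$ vertices, partition $V(H)$ into $O(\sqrt N)$ blocks of size $O(\sqrt N)$. For each union $U$ of at most three blocks, let $H_U$ be obtained from the subgraph induced by $U$ by adding, for each edge, a new vertex adjacent to its two ends. The graph $H_U$ has $O(N)$ vertices and edges.

Let $I$ be the set of edges of $H_U$, and let $J$ contain five copies of each vertex of~$H_U$. Relate each edge to all copies of its ends. Let $X$ and $X'$ be copies of $V(H)$. The set $A_x$ consists of the edges all of whose ends in $U$ are adjacent to~$x$. The set $B_{x'}$ contains five copies of each vertex of $U$ not adjacent to $x'$, and one copy of every other vertex of~$H_U$.

Let $F$ be the subgraph of $H_U$ induced by the new vertices and the common neighbors of $x$ and $x'$ in~$U$. The elements of $A_x$ with fewer than five candidates are exactly the edges of $F$, and their candidates are their two ends. A violator of size at most five is therefore a set of at most five edges of $F$ that has fewer ends than edges. It must consist of five edges on four vertices, that is, of two triangles with a common edge. The triangles through new vertices are pairwise edge-disjoint, and every edge of $F$ inside $U$ lies in one of them. So such a violator exists iff $F$ has a triangle inside~$U$.

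By Lemma~\ref{lem:encode}, $H$ has a $5$-clique iff, for some $U$, some edge $\tuple{x,x'}$ of $H$ is missing from $Z^{\mathrm b}_5$. There are $O(N^{1.5})$ choices of $U$, each with $n=O(N)$. The assumed algorithm would thus detect $5$-cliques in time $O(N^{5-\varepsilon}+N^{3.5})$.

For $k>5$, add $k-5$ new elements to $I$ and to every $A_x$, and $k-5$ new elements to $J$ and to every $B_{x'}$. Relate all of $I$ to the new elements of $J$, and add no other pairs. An old violator of size at most five, together with the new elements of $I$, is a violator of size at most~$k$. Conversely, consider a violator of size at most~$k$. Let $S$ be the set of its old elements and $T$ the set of their old candidates. Then $|T|+k-5<\min\{k,|S|+k-5\}$, so any $|T|+1\le5$ elements of $S$ form an old violator.

For the directed version, add $k$ further elements to each side of every instance. Relate those added to $I$ to all of $J$, and add no other pairs. The elements added to $I$ are not scarce, so the forward condition is unchanged. Every element of $B_{x'}$ now has at least $k$ candidates, so the backward condition holds.
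\end{proof}

The last result follows from the hardness of finding small violators~\cite{GKOSS12}. We recall that reduction in the proof.

\begin{theorem}\label{thm:conp}
Given $G$, $G'$, $x$, $x'$ and $k$, deciding whether $\tuple{x,x'}$ belongs to the largest $k$-bounded simulation (respectively, directed simulation) is coNP-complete. It is coW[1]-hard with the parameter~$k$. Hardness holds for acyclic crisp graphs.
\end{theorem}

\begin{proof}
Non-membership is certified by a sequence of at most $n^2$ removals from $V\times V'$, each justified by the labels or by a violator of size at most $k$ with respect to the remaining pairs. So the problem is in coNP.

Given a simple graph $H$ and $c\ge4$, put $k=\binom c2$. Let $A_x=I$ be the set of edges of $H$, and let $B_{x'}=J$ consist of $V(H)$ and $k-c-1$ extra elements. Relate each edge to its ends and to all extra elements. The edges of a $c$-clique form a violator of size~$k$. Conversely, a violator $S$ with $|S|\le k$ and with $t\ge2$ ends satisfies
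\[ t+k-c\le|S|\le\min\left\{k,\tbinom t2\right\}. \]
Hence $t\le c$ and $\binom t2-t\ge\binom c2-c$. This forces $t=c$ and $|S|=k$, so $S$ is the edge set of a $c$-clique. Now apply Lemma~\ref{lem:encode}. For the directed version, first add elements as at the end of the previous proof.
\end{proof}

\section{Adapting to Fuzzy Automata}
\label{sec:aut}

Consider finite fuzzy automata $\tuple{Q,\delta,\sigma,\tau}$ and $\tuple{Q',\delta',\sigma',\tau'}$ over a fixed alphabet, where $\delta$, $\sigma$ and $\tau$ give the degrees of transitions, initial states and terminal states. View each as a fuzzy graph with the transitions as edges and the terminal degree as its only vertex label. For each of our kinds of simulation, define a simulation between the automata to be a simulation $Z$ between these graphs such that every $x$ with $\sigma(x)>0$ has some $x'$ with $Z(x,x')$ and $\sigma(x)\le\sigma'(x')$.

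This extra condition is preserved when $Z$ grows. It is therefore enough to compute the largest simulation between the graphs and test the condition, which takes time $O(n^2)$. If it holds, we have the largest simulation between the automata. Otherwise there is none. Thus the bounds of Theorems~\ref{thm:main}, \ref{thm:four} and~\ref{thm:dir} apply to fuzzy automata, with $n$ counting states and $m$ counting nonzero transitions.

\section{Conclusions}
\label{sec:conc}

We have shown that the bound $O((m+n)n)$ for crisp simulations and crisp directed simulations between fuzzy graphs extends, in expectation, to counting thresholds up to four. For combinatorial algorithms and under the combinatorial clique conjecture, it extends no further. Nevertheless, for every $k$, the largest $k$-scarce simulation can be computed in time $k(m+n)n^{1+o(1)}$. It preserves all existential properties with thresholds up to $k$, and it contains the largest counting simulation and the largest $k$-bounded bisimulation. Its directed version does the same for positive properties.

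Some limitations should be noted. For $k\ge3$, the relation $\Zs$ can be strictly smaller than~$\Zb$. The flow algorithm used in Theorem~\ref{thm:main} is of theoretical interest, and a simple implementation of the corresponding monitor would be useful. Finally, Theorems~\ref{thm:tight} and~\ref{thm:five} do not exclude faster algorithms based on fast matrix multiplication.

\end{document}
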